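# Minimax-optimal Training of Sparse Neural Trees and Soft Decision Trees on Fine Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract** A neural tree is obtained by softening the splits of a decision tree and training the resulting sparse network. We show that softening alone gives approximation of arbitrarily high order, provided the leaves are somewhat narrower than the gates. No threshold has to move and no neuron has to be added. This is proved for two models on axis-parallel trees in fixed dimension. The first is the sparse two-hidden-layer tanh network with a shifted, low-contrast second layer, on any such tree that has polylogarithmic depth or whose leaves form a regular grid. The second is the ordinary logistic soft decision tree, on any such tree without end cuts. For bounded responses and a design density bounded below, we deduce that every stationary point of the training error in an explicit parameter box around the tree attains the minimax rate $n^{-2s/(2s+p)}$. This holds for every known smoothness $s>0$, with no logarithmic loss, however the splits were chosen from the data. Projected gradient descent from the tree initialization attains the same rate in polynomially many steps.

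**Keywords** Decision trees · Neural trees · Soft decision trees · Gradient descent · Optimal rate of convergence

## 1 Introduction

A regression tree is easy to grow, but its fit is piecewise constant and gains nothing from smoothness beyond one derivative. A neural network can exploit smoothness, but it needs an architecture and the solution of a non-convex problem. Neural trees [14][3] try to obtain both advantages. The tree supplies the wiring and initial weights of a network, the hard tests become sigmoids, and gradient descent does the rest. Soft decision trees [7][6] are a close relative in which the sigmoids along a path are multiplied. Experiments continue to support tree initialization [11][20].

The theory has not described this procedure. Biau, Scornet and Welbl [1] proved consistency of the global empirical risk minimizer over tree-wired networks. Chakraborty [4], whose paper is our starting point, asked for a neural tree that is both fast to train and nearly rate-optimal. For smoothness $s\le1$ in dimension $p$, that paper states the rate $(\log^6n/n)^{2s/(2s+2p)}$, again for the global minimizer. This exponent is smaller than the optimal $2s/(2s+p)$ of Stone [16], and the approximation bound behind it concerns networks whose wiring is free. Both consistency proofs sharpen the gates until the network imitates the tree, so they cannot show that it improves on the tree.

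The aim of this work is to prove an optimal rate for a network that is *trained from the tree*. There are three contributions.

1. *Softening gives every order of accuracy.* On a sufficiently fine tree, subject to the depth or shape conditions of Theorems 1 and 2, output weights alone reproduce smooth bumps at any location to superpolynomial accuracy. The thresholds need not be aligned across branches.
2. *There are no bad stationary points around such a tree.* Every stationary point in a specified box has risk $O(n^{-2s/(2s+p)})$, for every $s>0$ (Theorem 4).
3. *Training takes polynomial time.* Projected gradient descent on the thresholds, second-layer parameters and output weights attains this rate (Theorem 5). For the model of [4], $n^{p/(2s+p)}(\log n)^{O(1)}$ leaves suffice.

The closest approximation results design the trees for the purpose. Linero and Yang [10] approximate Hölder functions by *sums* of soft trees with chosen splits, and obtain Bayesian rates up to logarithms. Seiller et al. [13] construct a partition for a single probabilistic tree when $1<s<2$. Mendes and Jiang [12] obtain high order through polynomial experts. Here there is one tree, its splits are given, and each leaf carries one output weight. For networks trained by gradient descent, Kohler [8] proves the rate $n^{-2s/(2s+p)+\epsilon}$ with random initialization and far more weights than observations. That result needs neither a projection nor a density assumption. Ours has the exact rate, and can use $o(n)$ weights.

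The main difficulty is that a soft leaf depends on all its ancestors, so neighbouring leaves are not translates of a common kernel. We handle this by writing the output weights as payoffs of a random walk down the tree. Each coordinate carries a martingale, exactly or up to a negligible drift. A node cuts only one coordinate, so the product of these processes has the same property, whatever the order of the cuts.

## 2 Formulation of the Models

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)\in I^p\times\mathbb R$, where $I=[0,1]$ and $p$ is fixed. Write $\mu$ for the law of $X$ and $m(x)=E[Y\mid X=x]$. Supremum norms are over $I$ or $I^p$ unless stated otherwise.

### 2.1 Background: Regression Trees

An inner node $v$ cuts its cell along coordinate $j_v$ at an interior threshold $t_v$. The tree has $k$ leaves and depth at most $D$. For a leaf $\ell$, we write $v\prec\ell$ if $v$ is an ancestor. The sign $\sigma_{v\ell}$ is $+1$ if the path to $\ell$ turns right at $v$, and $-1$ otherwise. Sides of cells are taken closed.

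**Definition 1** A tree has *mesh* $\delta$ if no side of a leaf cell is longer than $\delta$. It is *$\gamma$-regular*, for $0<\gamma\le1/2$, if each cut leaves at least a fraction $\gamma$ of the cut side in both children. It is a *grid tree of step $\delta$* if its leaf cells are the cubes of the regular grid of step $\delta$.

Our results do not depend on how the splits are selected. Two versions of CART [2] serve as examples.

- *Regular CART* maximizes the usual split criterion over $\gamma$-regular cuts of sides longer than $\delta$.
- *Binned CART* maximizes it over all lines of the grid of step $\delta$ that cross the interior of the cell. No balance is imposed.

Both continue until no eligible cut remains. Ties and empty cells may be treated arbitrarily.

### 2.2 Sparse Neural Trees and Soft Decision Trees

Fix a contrast $\beta_1\ge1$ and put $u_t(y)=\tanh(\beta_1(y-t))$. Both models have the form
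$$f_{w,\theta}(x)=w_0+\sum_\ell w_\ell\,\phi_\ell(x;\theta).$$

**Sparse neural tree.** There is one first-layer neuron per inner node and one second-layer neuron per leaf. A leaf is connected only to its ancestors:
$$\phi_\ell(x;\theta)=\psi\Big(\beta_2\Big[b_\ell+\sum_{v\prec\ell}b_{v\ell}\,u_{\alpha_v}(x_{j_v})\Big]\Big),\qquad \psi(z)=\tanh(z+1).$$
The tree initialization is $\alpha_v=t_v$, $b_{v\ell}=\sigma_{v\ell}$, $b_\ell=\frac12-\operatorname{depth}(\ell)$, $w_\ell=\bar Y_\ell/2$ and $w_0=\sum_\ell\bar Y_\ell/2$. Here $\bar Y_\ell$ is the leaf mean, taken as zero for an empty leaf.

**Soft decision tree.** The logistic gates are multiplied:
$$\phi_\ell(x;\theta)=\prod_{v\prec\ell}\frac{1+\sigma_{v\ell}\,u_{\alpha_v}(x_{j_v})}{2}.$$
The initialization is $\alpha_v=t_v$, $w_\ell=\bar Y_\ell$ and $w_0=0$.

For $0<\eta\le1$, let $\Theta(\eta)$ be the box of hidden parameters $\theta$ given by
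$$\alpha_v\in I,\qquad|\alpha_v-t_v|\le\eta/\beta_1,\qquad|b_{v\ell}-\sigma_{v\ell}|\le\eta,\qquad|b_\ell|\le D.$$
For soft decision trees only the conditions on $\alpha_v$ apply.

*Remark 1* The first model is that of [1][4] with two changes. The input weights stay at their initial value $1$, and the second activation is shifted by $1$. The shift amounts to adding $1/\beta_2$ to each offset. It removes the zeros of the even derivatives of $\tanh$ at the origin, and the initialized network still tends to the hard tree, off the cuts, as $\beta_1,\beta_2\to\infty$.

We repeatedly use
$$|\tanh z|\le1\quad\text{for }|\operatorname{Im}z|\le\pi/4, \tag{1}$$
which follows from $|\tanh(x+iy)|^2=(\cosh2x-\cos2y)/(\cosh2x+\cos2y)$.

## 3 Approximation Power of a Softened Tree

For an integer $M\ge1$ and a centre $c\in\mathbb R^p$, define the bump
$$B_{M,c}(x)=\prod_{j=1}^p\big(1-u_{c_j}(x_j)^2\big)^M=\prod_{j=1}^p\operatorname{sech}^{2M}\big(\beta_1(x_j-c_j)\big).$$

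**Theorem 1 (Sparse neural trees)** *There are constants $c_0\in(0,1/4]$ and $C_0$, depending only on $p$, with the following property. Let $N,D\ge1$ be integers, let $\eta=c_0(DN^3)^{-(p+1)}$, and let $0<\beta_2\le\eta$. Consider a tree of depth at most $D$ such that either*

*(a) it has mesh $\delta$ with $\beta_1\delta\le\eta$, or*

*(b) it is a grid tree of step $\delta$ with $\beta_1\delta\le c_0N^{-3}$.*

*Then for every $\theta\in\Theta(\eta)$ and $c\in I^p$ there is $w$ with*
$$\|w\|_1\le C_0(N^3/\beta_2)^p,\qquad\|f_{w,\theta}-B_{1,c}\|_\infty\le C_0(N^3/\beta_2)^pe^{-N}.$$

*Proof* For $S\subseteq\{1,\dots,p\}$ write $u_{S,c}(x)=\prod_{j\in S}u_{c_j}(x_j)$. We approximate each such product with an error that is a small combination of products of the same kind, and then iterate.

**Step 1: two norms.** Call a continuous function *negligible* if its supremum norm is at most $e^{-N}$. Given a set of atoms, define the norm of a continuous function as the infimum of $\sum_i|\kappa_i|$ over its finite representations $\sum_i\kappa_ig_i$ by atoms $g_i$.

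- On $I$, the norm $\|\cdot\|_\circ$ has as atoms the constant $1$, the functions $u_t$ with $t\in I$, and the negligible functions.
- On $I^p$, the norm $\|\cdot\|_*$ has as atoms the functions $\beta_2^{|S|}u_{S,c}$ with $c\in I^p$, and the negligible functions.

Each norm lies between $\|\cdot\|_\infty$ and $e^N\|\cdot\|_\infty$, so it is complete. Multiplying representations gives
$$\Big\|\prod_{j\in S}g_j(x_j)\Big\|_*\le\beta_2^{-|S|}\prod_{j\in S}\|g_j\|_\circ. \tag{2}$$
We claim that, with $A=C_1N^3$ for an absolute constant $C_1\ge1$,
$$\|u_t-u_{t'}\|_\circ\le A\beta_1|t-t'|\quad(t,t'\in I),\qquad\|gh\|_\circ\le A\|g\|_\circ\|h\|_\circ. \tag{3}$$

Put $z=\beta_1|t-t'|$ and suppose first that $z\le1$. Choose an interval $I'\subseteq I$ of length $1/\beta_1$ containing $t$ and $t'$. For fixed $y$, expand $\tau\mapsto u_\tau(y)$ to degree $r=3N$ about the midpoint of $I'$. By (1) and Cauchy's estimates, the term of degree $i$ is at most $(2/\pi)^i$ on $I'$, and its derivative is at most $2\beta_1i(2/\pi)^i$. Since $(2/\pi)^3<1/e$, the remainder $R_y$ satisfies
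$$|R_y|\le2e^{-N},\qquad|R_y'|\le C\beta_1Ne^{-N}\qquad\text{on }I'.$$

Take nodes $\tau_0,\dots,\tau_r\in I'$ that maximize the absolute Vandermonde determinant. Their Lagrange polynomials satisfy $|P_i|\le1$ on $I'$, and so $|P_i'|\le2\beta_1r^2$ by Markov's polynomial inequality. The numbers $\kappa_i=P_i(t)-P_i(t')$ therefore satisfy $\sum_i|\kappa_i|\le CN^3z$. Interpolation is exact on the Taylor polynomial, so
$$\Big|u_t(y)-u_{t'}(y)-\sum_i\kappa_iu_{\tau_i}(y)\Big|=\Big|R_y(t)-R_y(t')-\sum_i\kappa_iR_y(\tau_i)\Big|\le CN^3ze^{-N}.$$
Together with the trivial bound $2$, this gives $\|u_t-u_{t'}\|_\circ\le CN^3\min(z,1)$ for all $z$.

For $t\ne t'$, the subtraction formula for $\tanh$ reads
$$u_tu_{t'}=1-\frac{u_t-u_{t'}}{\tanh(\beta_1(t'-t))}.$$
Since $\tanh z\ge\min(z,1)\tanh1$, we get $\|u_tu_{t'}\|_\circ\le CN^3$. The case $t=t'$ follows by continuity. Every other product of two atoms is an atom. This proves (3).

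**Step 2: a signed walk.** Fix $S$ and $c$. In case (a) put $c'=c$ and $\rho=\delta$. In case (b) let $c_j'$ be the interior grid point nearest to $c_j$, and put $\rho=0$.

Walk down from the root, with the coordinates in $S$ initially *pending*. At a node $v$ with $j=j_v$, proceed as follows.

- If $j$ is pending and $|t_v-c_j'|>\rho$, move towards $c_j'$.
- If $j$ is pending and $|t_v-c_j'|\le\rho$, choose the direction $\epsilon_j=\pm1$ by a fair coin. We say that $v$ *catches* $j$, which then ceases to be pending.
- If $j$ is not pending, choose the direction by a fair coin.

Every $j\in S$ is caught. Otherwise the $j$-th side of the final leaf would contain $c_j'$. As $\delta<1$, that side would have an endpoint in $(0,1)$ within distance $\rho$ of $c_j'$. This endpoint is a threshold on the path, and its node would have caught $j$.

Let $\ell$ be the final leaf and $\epsilon_S=\prod_{j\in S}\epsilon_j$. Put
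$$Z_j=\sum_{v\prec\ell,\ j_v=j}\sigma_{v\ell}\,\tilde u_v,$$
where $\tilde u_v=u_{c_j'}$ if $v$ catches $j$, and $\tilde u_v=u_{t_v}$ otherwise. We claim that, for every $S'\subseteq\{1,\dots,p\}$,
$$E\Big[\epsilon_S\prod_{j\in S'}Z_j(x_j)\Big]=\mathbb 1_{\{S'=S\}}\,u_{S,c'}(x). \tag{4}$$

Fix $x$, and let $z_j$ be the running partial sum of $Z_j(x_j)$ along the walk. Attach a process to each $j\in S\cup S'$:

| Coordinate | While pending | When not pending |
|---|---|---|
| $j\in S'\setminus S$ | never pending | $z_j$ |
| $j\in S\setminus S'$ | $0$ | $\epsilon_j$ |
| $j\in S\cap S'$ | $u_{c_j'}(x_j)$ | $\epsilon_jz_j$ |

Each process is a martingale. In the last row, the value just after the catch is $u_{c_j'}(x_j)+\epsilon_jz_j^-$, where $z_j^-$ is the sum just before it, so this jump also has mean zero. At any step at most one of the processes changes. Hence their product is a martingale. Its final value is the variable on the left of (4), and its initial value is the right side.

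**Step 3: expanding a leaf.** Put $\psi_r=\psi^{(r)}(0)$. By (1), $|\psi_r|\le2^rr!$. Moreover $\psi_r\ne0$, because it is a nonzero integer polynomial evaluated at the transcendental number $\tanh1$.

Write $H_0=b_\ell$ and $H_j=\sum_{v\prec\ell,\,j_v=j}b_{v\ell}u_{\alpha_v}$ for $j\ge1$. Then $\|H_j\|_\circ\le2D$. The argument of $\psi$ has modulus at most $3D\beta_2<\pi/4$, so
$$\phi_\ell=\sum_{r\ge0}\frac{\psi_r\beta_2^r}{r!}\Big(H_0+\sum_{j=1}^pH_j(x_j)\Big)^r.$$
Expand the $r$-th power into $(p+1)^r$ words in the letters $0,\dots,p$. The words with distinct nonzero letters contribute
$$\sum_{S'}\psi_{|S'|}\beta_2^{|S'|}\prod_{j\in S'}H_j(x_j).$$
Any other word of length $r$ involves at most $\min(r-1,p)$ variables. By (2) and (3), its norm is at most $\beta_2^{-\min(r-1,p)}(2DA)^r$. Put $Q=4(p+1)DA$, and take $c_0$ so small that $Q\eta\le1/2$. The total norm contributed by these other words is at most
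$$\sum_{r\ge1}Q^r\beta_2^{\max(1,r-p)}\le3Q^{p+1}\eta.$$

By (3) and the definition of $\Theta(\eta)$, we have $\|H_j-Z_j\|_\circ\le3DA\eta$. Replacing the factors $H_j$ by $Z_j$ one at a time and using (2), we obtain
$$\Big\|\phi_\ell-\sum_{S'}\psi_{|S'|}\beta_2^{|S'|}\prod_{j\in S'}Z_j(x_j)\Big\|_*\le C_pQ^{p+1}\eta, \tag{5}$$
where $C_p$ denotes a constant depending only on $p$.

The function $F_{S,c}=E[\epsilon_S\phi_\ell]/\psi_{|S|}$ is a network whose output weights have $\ell_1$ norm at most $C_2=\max_{r\le p}|\psi_r|^{-1}$. Combine (4) and (5), and use (2) and (3) to replace $c'$ by $c$. This gives
$$\big\|F_{S,c}-\beta_2^{|S|}u_{S,c}\big\|_*\le C_pQ^{p+1}\eta+pA\beta_1\delta\le\tfrac14 \tag{6}$$
when $c_0$ is small enough in terms of $p$.

**Step 4: iteration.** Let $\|F\|_*<1$, and represent $F$ by atoms with total coefficient mass below $1$. Replace each atom $\beta_2^{|S|}u_{S,c}$ by $F_{S,c}$. By (6), $F$ is the sum of a network with $\|w\|_1\le C_2$, a negligible function, and a remainder of norm below $1/4$.

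Apply the same decomposition to the rescaled remainder, and continue. After $N$ rounds we have a network with $\|w\|_1\le2C_2$ whose uniform distance from $F$ is at most $2e^{-N}+4^{-N}$. Finally, (2) and (3) give $\|B_{1,c}\|_*\le\beta_2^{-p}(1+A)^p$, and the theorem follows by scaling. ∎

A soft decision tree has no small parameter $\beta_2$ in which to expand. We use its own routing probabilities instead.

**Theorem 2 (Soft decision trees)** *There is a constant $C_3=C_3(p,\gamma)$ with the following property. Let $q\ge3$ be an integer and $\eta=e^{-q}$. Consider a $\gamma$-regular tree of depth at most $D$ and mesh $\delta$, with $\beta_1\delta\le e^{-C_3q}$. There is an integer $1\le M\le C_3q$, depending only on $q$ and $\gamma$, such that for every $\theta\in\Theta(\eta)$ and $c\in I^p$ some $w$ satisfies*
$$\|w\|_\infty\le e^{C_3q},\qquad\|f_{w,\theta}-B_{M,c}\|_\infty\le De^{C_3q-2q^2}.$$

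*Proof* Multiply all lengths by $\beta_1$, so that the gates have slope one and the root cell has sides $\beta_1\ge1$. Put
$$M=3+\big\lceil\gamma^{-1}\log(2q^2e^q/\gamma)\big\rceil,\qquad d=2M+2q.$$
For large $C_3$ the hypothesis gives $\beta_1\delta\le\gamma^d\eta$.

Given $x$, descend the tree by choosing direction $\sigma=\pm1$ at $v$ with probability $(1+\sigma\tanh(x_{j_v}-\alpha_v))/2$. With $w_0=0$, the value $f_{w,\theta}(x)$ is the expected weight of the final leaf.

Each coordinate $j$ carries a *state* $(\kappa,g)$, consisting of a number and a polynomial in $\zeta$. Initially it is $(0,(1-\zeta^2)^M)$. It changes only at cuts of coordinate $j$, and it depends on the path but not otherwise on $x$. Its *value* is
$$V_j=\kappa+g(u),\qquad u=\tanh(x_j-c_j).$$
Write $\|g\|_\rho=\max_{|\zeta|\le\rho}|g(\zeta)|$.

**Phase 1: the current side is longer than $\eta$.** Let $\sigma^*=1$ if $c_j\ge t_v$, and $\sigma^*=-1$ otherwise. If $\sigma\ne\sigma^*$, the state becomes $(0,0)$ permanently. Until that happens, the current side contains $c_j$.

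Call the cut *near* if $|t_v-c_j|\le q^2$, and *far* otherwise. When $\sigma=\sigma^*$, a far cut leaves the state unchanged, and a near cut multiplies $g$ by
$$1+h_v\frac{1-\sigma^*\zeta}{1+\sigma^*\zeta},\qquad h_v=e^{-2\sigma^*(c_j-\alpha_v)}\le2e^{-2|t_v-c_j|}.$$
At $\zeta=u$ this factor equals $1+e^{-2\sigma^*(x_j-\alpha_v)}$, the reciprocal of the probability of $\sigma^*$. So a near cut preserves the conditional mean of $V_j$.

There are at most $M-1$ near cuts. After the first one, $c_j$ stays within $q^2$ of an endpoint of the current side. By regularity, every later cut of a side longer than $2q^2/\gamma$ is then far. Each cut shrinks the side by a factor at most $1-\gamma$, so at most $1+\gamma^{-1}\log(2q^2e^q/\gamma)$ cuts involve lengths in $(\eta,2q^2/\gamma]$.

A near cut turns one factor $1-\zeta^2$ into $1-\zeta^2+h_v(1-\sigma^*\zeta)^2$. Thus $g$ remains a product of $M$ quadratics, at least one of which is $1-\zeta^2$. Consequently
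$$\|g\|_\rho\le(10\rho^2)^M\quad(\rho\ge1),\qquad|g(u)|\le4\cdot10^Me^{-2|x_j-c_j|}. \tag{7}$$
At a far cut, the probability of $-\sigma^*$ is at most $2e^{2|x_j-c_j|-2q^2}$. The conditional mean of the change in $V_j$ is therefore at most $8\cdot10^Me^{-2q^2}$ in absolute value.

**Phase 2: the side has reached length at most $\eta$.** At this moment its length exceeds $\gamma\eta$. Since $\beta_1\delta\le\gamma^d\eta$, every continuation of the path cuts coordinate $j$ at least $d$ more times. At each of the next $d$ such cuts, put $\tau=\tanh(\alpha_v-c_j)$, so that $|\tau|\le2\eta$. Update the state by
$$(\kappa,g)\longmapsto\big(\kappa+g(\tau),\ \sigma\,T_\tau g\big),\qquad T_\tau g(\zeta)=\big(g(\zeta)-g(\tau)\big)\frac{1-\tau\zeta}{\zeta-\tau}.$$
This is one step of the classical interpolation series in Blaschke factors [19]. The function $T_\tau g$ is a polynomial, and
$$E\sigma=\tanh(x_j-\alpha_v)=\frac{u-\tau}{1-\tau u}.$$
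Hence the update preserves the conditional mean of $V_j$ exactly.

On a circle $|\zeta|=\rho$ with $4\le\rho\le1/(4\eta)$, we have $|1-\tau\zeta|\le3/2$ and $|\zeta-\tau|\ge3\rho/4$. Therefore
$$\|T_\tau g\|_\rho\le(4/\rho)\|g\|_\rho.$$
With $\rho=4$ and (7), this shows that $|V_j|\le(d+1)160^M$ throughout both phases. With $\rho=e^q/4$, it shows that after the $d$-th update
$$|g(u)|\le(10\rho^2)^M(4/\rho)^d=10^M4^{d+2q}e^{-2q^2}.$$
As part of that last update we set $g=0$ and freeze the state.

**Conclusion.** At a leaf all $p$ polynomials are zero. So $w_\ell=\prod_jV_j$ depends only on the leaf, and $|w_\ell|\le e^{O(q)}$. At the root the product equals $B_{M,c}(x)$. At each step only one factor changes, with conditional drift at most $e^{O(q)-2q^2}$, while the other factors are at most $e^{O(q)}$. Summing over at most $D$ steps proves the theorem. ∎

## 4 Analysis of Rate of Convergence

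**Definition 2** Let $s>0$ and $r=\lceil s\rceil-1$. A function on $I^p$ is *$(s,R)$-smooth* if its partial derivatives of order at most $r$ are bounded by $R$, and those of order $r$ are Hölder continuous with exponent $s-r$ and constant $R$.

Fix $a\ge1$ and $\gamma$. Throughout this section,
$$\Lambda=n^{1/(2s+p)},\qquad\beta_1=\Lambda/\log n.$$

**Definition 3** A model is *admissible* if its tree has at most $n^a$ leaves, $D\le n^a$, and one of the following holds.

- It is a sparse neural tree satisfying the hypotheses of Theorem 1 with $N=\lceil\log^2n\rceil$ and $\beta_2\ge n^{-a}$.
- It is a soft decision tree satisfying the hypotheses of Theorem 2 with $q=\lceil\log^{2/3}n\rceil$.

We write $\Theta$ for the box $\Theta(\eta)$ of the corresponding theorem.

*Remark 2* For large $n$, the following are admissible with $a=p+1$, whatever the data are.

1. The neural tree of regular CART, with $D=\lceil p(1+\gamma^{-1}\log n)\rceil$, $\beta_2=\eta$ and $\delta=\eta/\beta_1$. Its leaf sides are at least $\gamma\delta$. It therefore has $k=O(n^{p/(2s+p)}\log^{7p(p+1)}n)$ leaves and $O(k\log k)$ weights.
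2. The neural tree of binned CART, with $1/\delta=\lceil\beta_1N^3/c_0\rceil$, $D=p/\delta$ and $\beta_2=\eta$. It has $O(n^{p/(2s+p)}\log^{5p}n)$ leaves and may be very unbalanced.
3. The soft decision tree of regular CART, with $\delta=e^{-C_3q}/\beta_1$. It has $n^{p/(2s+p)+o(1)}$ leaves.

Below, the constants $C$ and the meaning of "large $n$" depend only on the fixed parameters in the statements.

**Theorem 3 (Approximation error)** *There is $\omega_0=\omega_0(p,a)\ge a+1$ such that the following holds for large $n$. Let $m$ be $(s,R)$-smooth. For each of the two types of model there is a function $g$, independent of the tree, with $\|g-m\|_\infty\le C\Lambda^{-s}$ and with this property: for every admissible model of that type and every $\theta\in\Theta$, some $w$ satisfies*
$$\|w\|_\infty\le n^{\omega_0},\qquad\|f_{w,\theta}-g\|_\infty\le1/n.$$

*Proof* Let $M=1$ for neural trees, and let $M$ be as in Theorem 2 for soft trees. For large $n$ we have $M\le\log n$. We first deconvolve, as is standard for rescaled smooth kernels [18], and then move the centres into the cube.

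By Whitney's extension theorem [15, Chapter VI] and a smooth cutoff, $m$ extends to an $(s,C)$-smooth function on $\mathbb R^p$ supported in $[-1,2]^p$. Take a real Schwartz function $\Phi$ whose Fourier transform is supported in $[-1,1]^p$ and equals one near zero. Put $m_\Lambda=m*\Lambda^p\Phi(\Lambda\,\cdot)$. All moments of $\Phi$ of positive order vanish, so Taylor's formula gives $\|m_\Lambda-m\|_\infty\le C\Lambda^{-s}$. Also $\widehat{m_\Lambda}$ is bounded by $C$ and supported in $[-\Lambda,\Lambda]^p$.

For $\chi_M=\operatorname{sech}^{2M}$ we have
$$\hat\chi_1(\xi)=\frac{\pi\xi}{\sinh(\pi\xi/2)}\ge e^{-\pi|\xi|/2},\qquad\hat\chi_{i+1}(\xi)=\frac{\xi^2+4i^2}{2i(2i+1)}\hat\chi_i(\xi)\ge\frac{i}{i+1}\hat\chi_i(\xi).$$
The recursion follows from $\chi_i''=4i^2\chi_i-2i(2i+1)\chi_{i+1}$. Hence $\widehat{B_{M,0}}\ge(\beta_1M)^{-p}n^{-\pi p/2}$ on $[-\Lambda,\Lambda]^p$. Dividing Fourier transforms and using $\beta_1M\le\Lambda\le n$, we obtain
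$$m_\Lambda(x)=\int_{\mathbb R^p}h(c)B_{M,c}(x)\,dc,\qquad\sup_{\mathbb R^p}|h|\le n^{4p}.$$
For $x\in I^p$, centres outside $[-1,2]^p$ contribute at most $Cn^{4p}e^{-2\beta_1}=o(1/n)$. Replace the remaining integral by a Riemann sum with uniform error at most $1/n$. Its coefficient mass is at most $3^pn^{4p}$.

Now consider a univariate factor with centre $t<0$. For $y\ge0$, put $\varrho=e^{2\beta_1y}\ge1$ and $z=e^{2\beta_1t}\in(0,1)$. Then
$$\chi_M(\beta_1(y-t))=\Big(\frac{4\varrho z}{(\varrho+z)^2}\Big)^M.$$
This function of $z$ is holomorphic and bounded by $40^M$ on $|z-1|\le3/2$. Interpolate it at $z_i=1+i/(10r)$, $0\le i\le r$. These nodes correspond to centres in $I$. Hermite's remainder formula on $|z-1|=3/2$ bounds the error on $(0,1)$ by $3\cdot40^M(11/14)^{r+1}$. The Lagrange coefficients do not depend on $y$, and their absolute sum is at most
$$(11r)^r\sum_{i=0}^r\frac1{i!(r-i)!}\le60^r.$$
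A choice $r=\lceil C_p\log n\rceil$ makes the error at most $n^{-4p-2}$. Centres $t>1$ are treated by reflection.

Making this replacement in every factor with centre outside $I$ changes the Riemann sum by $O(n^{-2})$. The result is a finite sum
$$g=\sum_i\kappa_iB_{M,c^{(i)}},\qquad c^{(i)}\in I^p,\qquad\sum_i|\kappa_i|\le n^{\omega_1},$$
where $\omega_1$ depends only on $p$. It satisfies $\|g-m\|_\infty\le C\Lambda^{-s}$.

Apply Theorem 1 or 2 to each term. The resulting weights are at most $n^{\omega_1+ap+1}$ for large $n$. The total error is at most $1/n$, because $e^{-N}$ and $e^{C_3q-2q^2}$ decay faster than every power of $n$. ∎

For the first two models of Remark 2, the error in Theorem 3 is $k^{-s/p}(\log k)^{O(1)}$. For the third it is $k^{-s/p+o(1)}$. This already holds with the hidden layers at their initial values.

We turn to training. Fix $\omega\ge\omega_0$ and put
$$\Omega=[-n^\omega,n^\omega]^{k+1}\times\Theta,\qquad J_n(f)=\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2.$$
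For $\lambda=(w,\theta)$, write $J_n(\lambda)=J_n(f_\lambda)$. Call $\lambda\in\Omega$ *almost stationary* if
$$\langle\nabla J_n(\lambda),\lambda-\lambda'\rangle\le1/n\qquad\text{for all }\lambda'\in\Omega.$$
This includes all local minima and all other stationary points of $J_n$ on $\Omega$.

Let $\mathcal G_n$ consist of the functions $f_\lambda$, over all admissible models and all $\lambda\in\Omega$, whose training error is at most that of some almost stationary point of the same model. For a bound $L$ on $|Y|$, let $\bar f$ denote $f$ truncated to $[-L,L]$.

**Theorem 4 (Rate of convergence)** *Suppose that $|Y|\le L$ almost surely, that $X$ has a density bounded below by $\mu_0>0$ on $I^p$, and that $m$ is $(s,R)$-smooth. Then, for large $n$,*
$$E\sup_{f\in\mathcal G_n}\int|\bar f-m|^2\,d\mu\le Cn^{-2s/(2s+p)}.$$

The expectation may be read as an outer expectation. The rate is minimax optimal [16].

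*Proof* It suffices to treat each type of model separately. We show that all its networks lie close to one small linear space, which depends neither on the tree nor on the data.

By (1), each $\phi_\ell$ extends holomorphically to $\max_j|\operatorname{Im}x_j|\le\pi/(4\beta_1)$, with modulus at most one. For neural trees this uses $3D\beta_2<\pi/4$. Thus $|f_\lambda|\le(k+1)n^\omega$ on that region.

Divide $I^p$ into $\lceil\beta_1\rceil^p$ equal cubes. Let $\mathcal V$ be the space of functions that are, on each cube, polynomials of degree at most $r$ in each variable. Taylor expansion about the centres of the cubes approximates $f_\lambda$ within $p3^p(k+1)n^\omega(2/\pi)^r$. With $r=\lceil C\log n\rceil$, every $f_\lambda$ is within $1/n$ of $\mathcal V$, and
$$\dim\mathcal V\le C(\beta_1\log n)^p=C\Lambda^p.$$
The function $g$ of Theorem 3 is consequently within $2/n$ of a deterministic $g_0\in\mathcal V$.

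Let $f\in\mathcal G_n$, and let $(w',\theta')$ be an almost stationary point with $J_n(f)\le J_n(w',\theta')$. Take $w^*$ from Theorem 3 for this value $\theta'$. Since $J_n$ is convex in $w$ and $(w^*,\theta')\in\Omega$,
$$J_n(f)\le J_n(w^*,\theta')+1/n\le J_n(g_0)+C/n.$$
Choose $\hat g\in\mathcal V$ within $1/n$ of $f$. Since $J_n(g_0)\le C$, we also have $J_n(\hat g)\le J_n(g_0)+C/n$.

Let $\tilde g$ be a least squares fit in $\mathcal V$, and let $\|\cdot\|_n$ be the empirical $L_2$ norm. For $h\in\mathcal V$ we have $J_n(h)=J_n(\tilde g)+\|h-\tilde g\|_n^2$. It follows that
$$\|\hat g-g_0\|_n^2\le4\|\tilde g-g_0\|_n^2+C/n. \tag{8}$$
The right side does not depend on $f$. On the sample, $\tilde g-g_0$ is the orthogonal projection of $m-g_0$ plus that of the noise. Therefore
$$E\|\tilde g-g_0\|_n^2\le\|m-g_0\|_\infty^2+\frac{L^2\dim\mathcal V}{n}\le C\Big(\Lambda^{-2s}+\frac{\Lambda^p}n\Big). \tag{9}$$

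We pass to the population norm as in [5]. Let $\mathbf e(x)$ be the vector of values of an $L_2(\mu)$-orthonormal basis of $\mathcal V$. Expansion in Legendre polynomials on each cube gives
$$|\mathbf e(x)|^2=\sup\Big\{h(x)^2:h\in\mathcal V,\ \int h^2d\mu=1\Big\}\le\Gamma:=\mu_0^{-1}(r+1)^{2p}\lceil\beta_1\rceil^p.$$
The matrix Chernoff inequality [17, Theorem 1.1] concerns an average of $n$ independent positive semidefinite $d\times d$ matrices with identity mean and norm at most $\Gamma$. It states that the smallest eigenvalue is at least $1/2$, except with probability at most $de^{-n/(8\Gamma)}$.

Apply it to $\mathbf e(X_i)\mathbf e(X_i)^\top$. Since $\Gamma=O(\Lambda^p\log^pn)$, outside an event of probability $o(1/n)$ we have $\int h^2d\mu\le2\|h\|_n^2$ for all $h\in\mathcal V$. Outside that event, simultaneously for all $f\in\mathcal G_n$,
$$\int|\bar f-m|^2d\mu\le3n^{-2}+6\|\hat g-g_0\|_n^2+3\|g_0-m\|_\infty^2.$$
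On the exceptional event the integral is at most $4L^2$. Now use (8), (9) and $\Lambda^{-2s}=\Lambda^p/n=n^{-2s/(2s+p)}$. ∎

**Theorem 5 (Gradient training)** *Under the assumptions of Theorem 4, there is $\nu=\nu(p,a,\omega)$ such that the following holds for large $n$. Choose an admissible model from the data in any way, start at the tree initialization, and iterate*
$$\lambda_{t+1}=\operatorname{Proj}_\Omega\big(\lambda_t-n^{-\nu}\nabla J_n(\lambda_t)\big).$$
*Then for every $T\ge n^{5\nu}$,*
$$E\int|\bar f_{\lambda_T}-m|^2d\mu\le Cn^{-2s/(2s+p)}.$$

*Proof* The initialization lies in $\Omega$ because $\omega\ge a+1$. There are $O(k^2)$ parameters. On $\Omega$, the network and its first two parameter derivatives are bounded by polynomials in $k$, $\beta_1$ and $n^\omega$. So for some $\nu\ge3$, the number $n^\nu$ bounds $J_n$, its gradient, the Lipschitz constant of its gradient, and the diameter of $\Omega$.

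The rest is the standard analysis of projected gradient descent. Put $\Delta_t=\lambda_{t+1}-\lambda_t$. The characterization of the projection gives, for all $\lambda'\in\Omega$,
$$\langle\nabla J_n(\lambda_t),\lambda_{t+1}-\lambda'\rangle\le-n^\nu\langle\Delta_t,\lambda_{t+1}-\lambda'\rangle. \tag{10}$$
Taking $\lambda'=\lambda_t$ and using the Lipschitz bound yields
$$J_n(\lambda_{t+1})\le J_n(\lambda_t)-\tfrac12n^\nu|\Delta_t|^2.$$
Thus the training error never increases, and some $t<T$ has $|\Delta_t|^2\le2/T$. For this $t$, (10) gives
$$\langle\nabla J_n(\lambda_t),\lambda_t-\lambda'\rangle\le(n^\nu+n^{2\nu})\sqrt{2/T}\le1/n.$$
So $\lambda_t$ is almost stationary and $f_{\lambda_T}\in\mathcal G_n$. Theorem 4 applies. ∎

*Remark 3* The projection just clips each parameter to an interval. The same proofs apply when $\Theta$ is replaced by the single initial point, so that only the output layer is trained. No sample splitting is used: the same observations may choose the tree and train the network.

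## 5 Comparison with Sharp Gates

The consistency proofs in [1][4] use gates much narrower than the leaves. In that regime, parameters near the tree need not improve on first-order accuracy.

**Theorem 6 (Saturation)** *Consider either model on a grid tree of step $\delta$ and depth at most $D$, with $\beta_1\delta\ge8$ and any $\beta_2>0$. Let $m(x)=x_1$. For all $\theta\in\Theta(1)$ and all $w$,*
$$\|f_{w,\theta}-m\|_{L_2(I^p)}\ge2^{-p/2}\Big(\frac\delta7-4(1+\beta_2)D\|w\|_1e^{-\beta_1\delta/4}\Big).$$

*Proof* In each leaf cell take the concentric cube of side $\delta/2$. On it, each $x_{j_v}-\alpha_v$ has constant sign and modulus at least $\delta/4-1/\beta_1\ge\delta/8$. Every $u_{\alpha_v}$ is therefore within $2e^{-\beta_1\delta/4}$ of a constant. Hence $f_{w,\theta}$ is within $4(1+\beta_2)D\|w\|_1e^{-\beta_1\delta/4}$ of a constant on that cube. The variance of $x_1$ there is $\delta^2/48$, and the cubes have total volume $2^{-p}$. ∎

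*Remark 4* Consider neural trees on grid trees, with weights, contrasts and size polynomial in $n$. If $\beta_1\delta$ exceeds a large multiple of $\log n$, the error near the tree is at least of order $\delta$, even for a linear function. For the second model of Remark 2, $\beta_1\delta$ is of order $\log^{-6}n$ and the error is at most $\delta^s(\log n)^{O(1)}$. The condition on gate width in Theorem 1(b) is thus sharp up to logarithmic factors.

## 6 Conclusions and Discussions

On a fine enough partition, the leaves of a softened tree already span a high-order approximation space, despite irregular thresholds. This persists in a box of hidden parameters around the tree. As a result, non-convex training within that box attains the exact minimax rate in polynomial time, for every smoothness.

The results have limits. CART with unrestricted thresholds and its usual stopping rules need not produce a small mesh, and is not covered. Theorem 1 uses a shifted activation and a small $\beta_2$, so it does not cover the experimental choice $\beta_2=1$ of [4]. The tuning uses $s$, and the exponents and sample size thresholds have not been optimized. Finally, the bounds hold uniformly over admissible trees. They show that data-driven splits cost nothing in rate, but not that they help. Combining high-order accuracy with the spatial adaptivity of trees, through contrasts that vary between nodes, remains open.
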